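\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Dimension-Free Cost of Multi-Fidelity Sampling\\ for Log-Concave Likelihoods with Lipschitz Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage and multi-stage Metropolis samplers use cheap approximations of an expensive likelihood. We determine how much such approximations can save in the following setting. The prior is Gaussian. The log-likelihood is available, through its values only, at $m$ levels of fidelity. Level $\ell$ costs $c_\ell$ per evaluation and differs from the previous level by an $L_\ell$-Lipschitz function. If the likelihood is log-concave at every level, the smallest cost per effective draw that can be guaranteed in all dimensions is
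\[
S^2=\Big(\sum_{\ell=1}^m L_\ell\sqrt{c_\ell}\Big)^2,
\]
up to absolute constant factors and a one-time start-up cost. The upper bound rests on a new two-stage Metropolis algorithm, which is exactly reversible for the finest posterior and costs $O(c_m+S^2)$ per effective draw. Weighting the output of several such chains removes the term $c_m$, which a single reversible chain cannot avoid. The lower bound holds in high dimension for all algorithms, including adaptive ones. The upper bounds extend to semiconvex negative log-likelihoods under a Poincar\'e inequality.

\medskip\noindent
\textbf{Keywords:} Markov chain Monte Carlo, Two-stage Metropolis-Hastings, Multi-fidelity models, Multilevel Monte Carlo, Oracle complexity.
\end{abstract}

\section{Introduction}\label{intro}

In many Bayesian problems almost all of the computing time goes into evaluating the likelihood. One evaluation may require a fine-grid solution of a differential equation or a pass through a very large data set, and gradients are often unavailable. Cheaper versions of the likelihood usually exist, since the grid can be coarsened or the data subsampled.

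The two-stage, or delayed acceptance, Metropolis-Hastings algorithm \citep{CF05,EHL06} uses one such version to discard poor proposals. \citet{MYM21} combined it with the adaptive Metropolis algorithm of \citet{HST01}. They studied ergodicity on a bounded domain and measured efficiency by the number of effective draws per minute. They reported gains by factors of about $1.5$ for a logistic regression and $7$ for a predator-prey model, and closed by suggesting a multi-stage version for multi-fidelity calibration. This raises a quantitative question. Given several approximations with known costs and accuracies, what is the least cost of an effective draw, and which algorithm attains it?

Earlier theory answers parts of this question. For one approximation, \citet{BGLR19} and \citet{STG21} studied the tuning of delayed acceptance, and \citet{SL17} gave conditions under which it inherits finite asymptotic variances. \citet{LDFMS23} nested delayed acceptance over many levels. \citet{KS26} recently pointed out, and took up, the lack of explicit non-asymptotic mixing bounds for samplers of this kind. Multilevel Markov chain Monte Carlo \citep{HSS13,DKST15} gives rates in the accuracy, with the mixing of the chains entering through assumptions or problem-dependent constants. The closest result we know is that of \citet{GLL22}. For a Gaussian prior and a convex $L$-Lipschitz negative log-likelihood, they obtain an approximate draw from $L^2$ function values, up to logarithmic factors. They also prove a nearly matching lower bound for a stochastic oracle. Their method covers sums of convex terms, with every term charged the same cost.

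We answer the question in the dimension-free regime, which is the usual one for inverse problems on function spaces \citep{HSV14}. Let the prior be Gaussian, let level $\ell$ cost $c_\ell$, and let its log-likelihood differ from that of level $\ell-1$ by an $L_\ell$-Lipschitz function, level $0$ being the prior. For log-concave likelihoods, Corollary~\ref{cor} shows that the optimal long-run cost per effective draw is of order
\begin{equation}\label{S}
S^2,\qquad S=\sum_{\ell=1}^m L_\ell\sqrt{c_\ell}.
\end{equation}
The constants are absolute, so neither a logarithm nor the number of levels is lost. Expression \eqref{S} is the cost formula of multilevel Monte Carlo \citep{Gil15}, with Lipschitz constants in place of standard deviations. That formula presupposes coupled draws from neighbouring levels. Here the cost of producing the draws is included, and the $L_\ell$ may be large, in which case neighbouring posteriors can be almost mutually singular.

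The main step is Theorem~\ref{thm1}, on a new two-stage algorithm. In a nested sampler, a rejection at one level discards the work done at all coarser levels. Our first stage never rejects. It moves a particle with momentum, and each level steers the particle, at its own rate, by rotating the velocity towards a random direction. A single Metropolis test at the end makes the chain exact. The errors made by the levels add up instead of compounding, and balancing them against the costs gives \eqref{S}.

Several ingredients are borrowed. Random finite differences come from gradient-free optimization \citep{NS17}, where linear functions also give lower bounds \citep{DJWW15}. One test at the end of a noisy trajectory is used by \citet{NCMC11} and \citet{ZCD20}. The test function in our mixing proof comes from hypocoercivity \citep{DMS15,CLW23,EL24}, and rare poor acceptance is handled by a weak Poincar\'e inequality, as in \citet{ALPW22}. Our weights use the symmetrization behind infinite swapping \citep{DLPD12}.

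Section~\ref{alg} describes the algorithm and Section~\ref{erg} proves its exactness and its error bound. Section~\ref{opt} gives the weighted estimator and the lower bounds. Section~\ref{app} works out three consequences, and Section~\ref{disc} discusses the limits of the results.

\section{Description of the multi-fidelity two-stage Metropolis algorithm}\label{alg}

After an affine change of variables, the prior is the standard Gaussian measure $\gamma$ on $\R^d$. Let $\Phi_0=0$, and let $\Phi_1,\dots,\Phi_m$ be negative log-likelihoods, the last one $\Phi=\Phi_m$ being the true one. Put
\[
\pi_\ell(dx)\propto e^{-\Phi_\ell(x)}\gamma(dx),\qquad \pi=\pi_m,\qquad h_\ell=\Phi_\ell-\Phi_{\ell-1}.
\]
Evaluating $\Phi_\ell$ at one point costs $c_\ell$, where $0<c_1\le\dots\le c_m$. Arithmetic is exact, and only evaluations are charged. We use two assumptions.
\begin{enumerate}
\item[(A1)] Each $h_\ell$ is $L_\ell$-Lipschitz in the Euclidean norm, for a known $L_\ell>0$.
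\item[(A2)] For a known $B\ge1$, the function $\Phi(x)+B|x|^2/2$ is convex, and $\Var_\pi g\le B\,\pi(|\nabla g|^2)$ for all locally Lipschitz $g\in L^2(\pi)$.
\end{enumerate}
If $\Phi$ is convex, (A2) holds with $B=1$ by the Brascamp--Lieb inequality. No differentiability is assumed. With $S$ as in \eqref{S} and a tuning constant $\varepsilon>0$, set
\[
\Lambda=\sum_\ell L_\ell,\qquad s=\frac1{\Lambda\sqrt d},\qquad q_\ell=\frac{L_\ell S}{\varepsilon\sqrt{c_\ell}}.
\]
These rates satisfy
\begin{equation}\label{rates}
\sum_\ell \frac{L_\ell^2}{q_\ell}=\varepsilon,\qquad \sum_\ell c_\ell q_\ell=\frac{S^2}{\varepsilon}.
\end{equation}

One iteration from the state $x_0$ is as follows. With probability $1/2$ the chain stays at $x_0$. Otherwise it performs three steps.
\begin{enumerate}
\item Draw independently a velocity $v_0\sim\gamma$, a time $\tau$ uniform on $[0,1]$, and, for each $\ell$, a Poisson process of rate $q_\ell$.

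\item \emph{First stage.} Run a trajectory $(x_t,v_t)$ for $0\le t\le\tau$. Between the Poisson times it follows the \emph{free motion}
\begin{equation}\label{free}
dx_t=v_t\,dt,\qquad dv_t=-(x_t+v_t)\,dt+\sqrt2\,dW_t,
\end{equation}
where $W$ is a Brownian motion. At a time of the $\ell$-th process the current state $(x,v)$ receives a \emph{kick}. Define
\begin{equation}\label{psi}
\psi(z)=\frac{h_\ell(x+sz)-h_\ell(x-sz)}{2sL_\ell}.
\end{equation}
Draw $Z\sim\gamma$ and an independent real $\zeta$ with density $\frac12e^{-|\zeta|}$. Put $\eta=\zeta-\psi(Z)$, $\theta=L_\ell\eta/q_\ell$, and
\begin{equation}\label{rot}
v'=v\cos\theta+Z\sin\theta,\qquad Z'=Z\cos\theta-v\sin\theta .
\end{equation}
Replace $v$ by $v'$ and record the number
\begin{equation}\label{J}
J=\exp\big(|\eta+\psi(Z)|-|\eta+\psi(Z')|\big).
\end{equation}

\item \emph{Second stage.} Let $J_1,J_2,\dots$ be the recorded numbers. Move to $x_\tau$ with probability
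\begin{equation}\label{acc}
\alpha=\min\Big(1,\ e^{\Phi(x_0)-\Phi(x_\tau)}\prod_k J_k\Big),
\end{equation}
and otherwise stay at $x_0$.
\end{enumerate}
We write $Q$ for this transition kernel. We write $R$ for the same kernel with $\alpha$ replaced by $1$; it is used only for burn-in.

\medskip\noindent
\textbf{Remark 1:} A kick needs four values of $h_\ell$ and so costs at most $8c_\ell$. By \eqref{rates}, an iteration of $Q$ or $R$ has expected cost at most $c_m+2S^2/\varepsilon$. The free motion is linear and is simulated exactly, so the remaining work is $O(d)$ operations per kick and per iteration.

\medskip\noindent
\textbf{Remark 2:} The design has a simple informal explanation. A kick changes the velocity by about $-\nabla h_\ell/q_\ell$ on average, so level $\ell$ exerts the force $-\nabla h_\ell$. The mean of $\log J$ is about $v\cdot\nabla h_\ell/q_\ell$, so $\sum_k\log J_k$ tracks $\Phi(x_\tau)-\Phi(x_0)$. Level $\ell$ contributes a variance of order $L_\ell^2/q_\ell$ to this sum. The rates $q_\ell$ minimize the cost for a given total variance.

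\medskip\noindent
\textbf{Remark 3:} The measure $\gamma$ need not come from the prior. Any fixed Gaussian reference may be used, for instance one learned in a preliminary adaptive run. The potentials and the assumptions then refer to that reference.

\section{Ergodicity of the multi-fidelity two-stage Metropolis algorithm}\label{erg}

From now on $C$ denotes a constant that depends only on $B$ and may change from line to line. We use the following standard facts \citep{BGL14}.
\begin{enumerate}
\item[(F1)] If $g$ is $1$-Lipschitz, then $\gamma(e^{t(g-\gamma g)})\le e^{t^2/2}$ for all real $t$.
\item[(F2)] The Poincar\'e inequality in (A2) passes to products with the same constant. It implies $\|g-\pi g\|_{L^{16}(\pi)}\le C$ for $1$-Lipschitz $g$. Changing the potential by at most $1$ everywhere multiplies its constant by at most $e^2$.
\item[(F3)] Let $\nu\propto e^{-U}dx$ satisfy a Poincar\'e inequality, with $U$ smooth. The functions $g=\nabla U\cdot\nabla u-\Delta u$ with $u\in C_c^\infty(\R^d)$ are dense among the centered functions of $L^2(\nu)$. They satisfy $\nu(ug)=\nu(|\nabla u|^2)$ and Bochner's identity
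\[
\nu(g^2)=\nu(\|\nabla^2u\|_{\rm HS}^2)+\nu(\nabla u\cdot\nabla^2U\,\nabla u).
\]
\end{enumerate}

Under (A1), define the smooth functions $\bar h_\ell(x)=\int h_\ell(x+sz)\gamma(dz)$ and $\bar\Phi=\sum_\ell\bar h_\ell$. Let $\bar\pi\propto e^{-\bar\Phi}\gamma$. By the choice of $s$,
\begin{equation}\label{smooth}
|\nabla\bar\Phi|\le\Lambda,\qquad |\bar\Phi-\Phi|\le1,\qquad e^{-2}\le d\bar\pi/d\pi\le e^2 .
\end{equation}
For $p\ge0$, a level $\ell$ and a position $x$, define an operator on functions of the velocity by
\[
K_{\ell,p}G(v)=\E\big[J^{-p}G(v')\big],
\]
where the expectation is over one kick from $(x,v)$. We write $\|G\|_+^2=\|G\|^2+\|\nabla_vG\|^2$, with $\|\cdot\|$ the $L^2$ norm in use. The following lemma is the precise form of Remark~2.

\begin{lemma}\label{kick}
Assume (A1). There is a constant $M_p$, depending only on $p$, such that $K_{\ell,p}$ has norm at most $M_p$ on $L^2(\gamma)$ and, with $b=\nabla\bar h_\ell(x)$,
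\[
\Big|\,q_\ell\ip{H}{K_{\ell,p}G-G}+\ip{H}{\,b\cdot\nabla G+p\,(b\cdot v)\,G}\Big|
\le M_p\,\frac{L_\ell^2}{q_\ell}\,\|H\|_+\|G\|_+
\]
for all $G,H$ in the Sobolev space $H^1(\gamma)$.
\end{lemma}

\begin{proof}
The function $\psi$ is odd and $1$-Lipschitz, and Gaussian integration by parts gives $\gamma(z\psi)=b/L_\ell$. Put $k_\eta(z)=\frac12e^{-|\eta+\psi(z)|}$. The pair $(Z,\eta)$ has law $k_\eta(z)\gamma(dz)\,d\eta$, and $J=k_\eta(Z')/k_\eta(Z)$.

Composition with the rotation \eqref{rot} defines a unitary group $e^{\theta D}$ on $L^2(\gamma\otimes\gamma)$, with generator $D=z\cdot\nabla_v-v\cdot\nabla_z$. Hence
\begin{equation}\label{rep}
\ip{H}{K_{\ell,p}G}=\int_\R\big\langle H\otimes k_\eta^{1+p},\ e^{\theta D}(G\otimes k_\eta^{-p})\big\rangle\,d\eta,\qquad\theta=L_\ell\eta/q_\ell .
\end{equation}
For every real $r$ we have $k_\eta^r\le2^{-r}e^{-r|\eta|}e^{|r\psi|}$ and $|\nabla k_\eta^r|\le|r|k_\eta^r$. Since $\gamma\psi=0$, (F1) gives
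\begin{equation}\label{knorm}
\|k_\eta^{1+p}\|_+\,\|k_\eta^{-p}\|_+\le M_p'\,e^{-|\eta|},
\end{equation}
with $M_p'$ depending only on $p$. Together with \eqref{rep}, this bounds the operator norm.

For a unit vector $e$ and a polynomial $w$, integration by parts gives
\[
\|(e\cdot z)w\|^2=\|w\|^2+2\ip{(e\cdot z)w}{e\cdot\nabla w}\le\|w\|^2+\tfrac12\|(e\cdot z)w\|^2+2\|\nabla w\|^2 .
\]
Thus $\|(e\cdot z)w\|\le2\|w\|_+$. Apply this in $z$ for fixed $v$, and in $v$ for fixed $z$, to the two terms of $D(G\otimes w)$. By density of polynomials, $G\otimes w$ lies in the domain of $D$ for all $G,w\in H^1(\gamma)$, and
\begin{equation}\label{Dbound}
\|D(G\otimes w)\|\le4\|G\|_+\|w\|_+ .
\end{equation}

If $A,A'$ lie in the domain of $D$, the derivative of $\theta\mapsto\ip{A}{e^{\theta D}A'}$ is $\ip{e^{-\theta D}A}{DA'}$. This is Lipschitz in $\theta$ with constant $\|DA\|\|DA'\|$. So for all real $\theta$,
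\[
\big|\ip{A}{e^{\theta D}A'}-\ip{A}{A'}-\theta\ip{A}{DA'}\big|\le\tfrac12\theta^2\|DA\|\|DA'\| .
\]
We insert this expansion in \eqref{rep}. The term of order zero integrates to $\ip HG$. By \eqref{knorm} and \eqref{Dbound}, the remainder integrates to at most $32M_p'(L_\ell/q_\ell)^2\|H\|_+\|G\|_+$. For the term of order one, note that $k_\eta^{1+p}\nabla k_\eta^{-p}=-p\nabla k_\eta$ and $\gamma(\nabla k_\eta)=\gamma(zk_\eta)$. Therefore
\[
\big\langle H\otimes k_\eta^{1+p},D(G\otimes k_\eta^{-p})\big\rangle=\gamma\big(H(\nabla G+pvG)\big)\cdot\gamma(zk_\eta).
\]
Finally $\int\eta k_\eta(z)\,d\eta=-\psi(z)$, so that $\int\theta\,\gamma(zk_\eta)\,d\eta=-b/q_\ell$. Multiplying by $q_\ell$ completes the proof.
\end{proof}

\begin{theorem}\label{thm1}
\begin{enumerate}
\item[(a)] The kernel $Q$ is reversible with respect to $\pi$ for any real measurable $\Phi_1,\dots,\Phi_m$ with $\gamma(e^{-\Phi})<\infty$, whether or not (A1) and (A2) hold.
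\item[(b)] Assume (A1) and (A2). There are $\varepsilon$ and $C$, depending only on $B$, with the following properties. An iteration of $Q$ or $R$ has expected cost at most $c_m+CS^2$. Let $(X_i)$ be a chain with kernel $Q$, started from $\pi$, or from $\gamma R^k$ with $k\ge C\Lambda^2$. Then, for all $n\ge1$ and $f\in L^8(\pi)$, the average $\bar f_n=n^{-1}\sum_{i=0}^{n-1}f(X_i)$ satisfies
\begin{equation}\label{mse}
|\E\bar f_n-\pi f|\le\frac Cn\|f-\pi f\|_{L^8(\pi)},\qquad
\E(\bar f_n-\pi f)^2\le\frac Cn\|f-\pi f\|^2_{L^8(\pi)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (a). A path consists of its schedule (that is, $\tau$ and the times and levels of the kicks), the states at the ends of the free motions, and the pairs $(Z_k,\eta_k)$. Let $\mathbb M$ be the $\sigma$-finite measure on paths obtained by starting from $\gamma\otimes\gamma$ and giving each $(Z_k,\eta_k)$ the measure $\gamma(dz)\,d\eta$. To reverse a path, reverse time, negate the velocities, replace each $Z_k$ by $Z_k'$, and keep each $\eta_k$.

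The law of the schedule is invariant under time reversal. The free motion preserves $\gamma\otimes\gamma$ and is reversible up to negation of the velocity. For fixed $\eta$, the map $(v,Z)\mapsto(-v',Z')$ is an orthogonal involution, so a kick under $\mathbb M$ has the same two properties. Hence reversal is an involution that preserves $\mathbb M$.

The path generated by the algorithm from $x_0\sim\pi$ has a density with respect to $\mathbb M$ proportional to
\[
e^{-\Phi(x_0)}\prod_k\tfrac12e^{-|\eta_k+\psi_k(Z_k)|},
\]
where $\psi_k$ is the function \eqref{psi} of the $k$-th kick. This function depends only on the level and the position of the kick, so reversal leaves it unchanged. The ratio in \eqref{acc} is therefore the density of the reversed path divided by that of the path. So $\alpha$ times the law of the path is invariant under reversal, which exchanges $x_0$ and $x_\tau$. This proves (a).

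In (b), the cost bound is Remark~1. Write $\E_\pi$ for the expectation over Steps 1 and 2 with $x_0\sim\pi$. We show that, for a suitable $\varepsilon$, three conditions hold:
\begin{enumerate}
\item[(i)] $\E_\pi[\alpha^{-8}]\le C$;
\item[(ii)] $\Var_\pi g\le C\,\E_\pi[(g(x_\tau)-g(x_0))^2]$ for every bounded measurable $g$;
\item[(iii)] for $k\ge C\Lambda^2$, the measure $\gamma R^k$ has a density of norm at most $C$ in $L^2(\pi)$.
\end{enumerate}

\emph{The conditions imply \eqref{mse}.} In this part $\|\cdot\|_r$ is the norm of $L^r(\pi)$. Let $\pi g=0$ and $|g|\le1$, and put $Y=g(x_\tau)-g(x_0)$. By (a), $\ip{g}{(I-Q)g}=\frac14\E_\pi[\alpha Y^2]$. By (ii), H\"older's inequality and (i),
\[
\|g\|_2^2\le C\,\E_\pi[\alpha Y^2]^{8/9}\,\E_\pi[\alpha^{-8}Y^2]^{1/9}\le C\ip{g}{(I-Q)g}^{8/9}.
\]
The kernel $Q$ is reversible and holds with probability at least $1/2$, so $0\le Q^2\le Q$. Apply the last inequality to $Q^jg$. The numbers $y_j=\|Q^jg\|_2^2$ then satisfy $y_{j+1}\le y_j-y_j^{9/8}/C$. Hence $y_j^{-1/8}$ increases by at least $1/(8C)$ at each step, and $y_j\le C(1+j)^{-8}$.

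The operator $f\mapsto Q^jf-\pi f$ thus has norm at most $C(1+j)^{-4}$ from $L^\infty$ to $L^2$. It has norm at most $2$ on $L^4$. By the Riesz--Thorin theorem, for centered $f$,
\[
\|Q^jf\|_{8/3}\le C(1+j)^{-2}\|f\|_8 .
\]
Let $w$ be the density of $X_0$ with respect to $\pi$. By (iii), $\|Q^iw\|_2\le\|w\|_2\le C$. H\"older's inequality gives
\begin{align*}
|\E f(X_j)|&=|\pi(w\,Q^jf)|\le C(1+j)^{-2}\|f\|_8,\\
|\E f(X_i)f(X_{i+j})|&=|\pi(Q^iw\cdot f\cdot Q^jf)|\le C(1+j)^{-2}\|f\|_8^2 .
\end{align*}
Summing these bounds proves \eqref{mse}.

\emph{A semigroup estimate.} All three conditions come from one estimate, used with $p=8$ and $p=0$. On $\R^{2d}$ define
\[
\mu_p(dx,dv)=e^{-2p\bar\Phi(x)}\,\bar\pi(dx)\gamma(dv),\qquad
P^{(p)}_tG(x,v)=\E_{x,v}\Big[G(x_t,v_t)\prod J_k^{-p}\Big],
\]
where the product is over the kicks up to time $t$. The measure $\mu_p$ is finite. Norms and inner products now refer to $L^2(\mu_p)$.

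The free motion has generator $\mathcal F=v\cdot\nabla_x-x\cdot\nabla_v+\Delta_v-v\cdot\nabla_v$. For a Schwartz function $G$, integration by parts gives
\begin{equation}\label{ibp}
\begin{split}
\ip{G}{\mathcal FG}&=-\|\nabla_vG\|^2+(p+\tfrac12)\ip{G}{(v\cdot\nabla\bar\Phi)G},\\
\ip{G}{(v\cdot\nabla\bar\Phi)G}&=2\ip{G}{\nabla\bar\Phi\cdot\nabla_vG}.
\end{split}
\end{equation}
In particular $\ip{G}{\mathcal FG}\le(p+\frac12)^2\Lambda^2\|G\|^2$. The free semigroup is a Gaussian convolution followed by an invertible linear change of variables, so it preserves the Schwartz space. It therefore extends to a strongly continuous semigroup on $L^2(\mu_p)$, and the Schwartz space, being dense and invariant, is a core.

By Lemma~\ref{kick} the operators $K_{\ell,p}$, applied at each $x$, are bounded on $L^2(\mu_p)$. Conditioning on the Poisson times expresses $P_t^{(p)}$ as the Dyson--Phillips series of a bounded perturbation \citep[Section III.1]{EN00}. So $P^{(p)}_t$ is a strongly continuous semigroup with the same core and with generator
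\[
\mathcal L_p=\mathcal F+\sum_\ell q_\ell(K_{\ell,p}-I).
\]
Put $\mathcal A_p=\mathcal F-\nabla\bar\Phi\cdot\nabla_v-p\,v\cdot\nabla\bar\Phi$ and $\delta=\varepsilon\max(M_0,M_8)$. Sum Lemma~\ref{kick} over $\ell$ using \eqref{rates}, and integrate in $x$. For Schwartz $G$ and $\|H\|_+<\infty$, this gives
\begin{equation}\label{pert}
|\ip{H}{(\mathcal L_p-\mathcal A_p)G}|\le\delta\|H\|_+\|G\|_+ .
\end{equation}
By \eqref{ibp}, the terms of $\ip{G}{\mathcal A_pG}$ that contain $\nabla\bar\Phi$ cancel, leaving $-\|\nabla_vG\|^2$. We require $\delta\le1/2$, and obtain
\begin{equation}\label{diss}
\ip{G}{\mathcal L_pG}\le\delta\|G\|^2-\tfrac12\|\nabla_vG\|^2 .
\end{equation}
Thus the graph norm of $\mathcal L_p$ dominates $\|\cdot\|_+$ on the core, and \eqref{diss} extends to the whole domain. Differentiating $\|P^{(p)}_tG\|^2$ then yields
\begin{equation}\label{energy}
\|P^{(p)}_tG\|\le e^{\delta t}\|G\|,\qquad\int_0^1\|P^{(p)}_tG\|_+^2\,dt\le5\|G\|^2 .
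\end{equation}

\emph{Condition (i).} The function $e^{p\bar\Phi}$ has norm one in $L^2(\mu_p)$. For $t\le1$, \eqref{energy} gives
\[
\E_{\bar\pi}\Big[e^{p\bar\Phi(x_t)-p\bar\Phi(x_0)}\prod J_k^{-p}\Big]
=\ip{e^{p\bar\Phi}}{P_t^{(p)}e^{p\bar\Phi}}\le e^{1/2}.
\]
Take $p=8$, average over $t$, and use \eqref{smooth} to return to $\Phi$ and $\pi$. This proves (i).

\emph{Condition (ii).} Take $p=0$ and $U=|x|^2/2+\bar\Phi$. Convolution preserves convexity, so $\nabla^2U\succeq-BI$. By (F2), $\bar\pi$ has Poincar\'e constant at most $e^2B$. Let $u$ and $g$ be as in (F3), with $\nu=\bar\pi$. The two identities in (F3) show that $\nabla u$ and $\nabla^2u$ have $L^2$ norms at most $C\|g\|$. Put
\[
\phi=v\cdot\nabla u,\qquad\chi=g-(v\cdot\nabla^2u\,v-\Delta u)-\phi .
\]
The last two terms of $\chi$ have mean zero in $v$, and the variance in $v$ of $v\cdot\nabla^2u\,v$ is $2\|\nabla^2u\|^2_{\rm HS}$. Hence
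\begin{equation}\label{test}
\ip{\chi}{g}=\|g\|^2,\qquad\|\chi\|+\|\phi\|_+\le C\|g\| .
\end{equation}
The operator $\mathcal A_0$ is the sum of the antisymmetric operator $v\cdot\nabla_x-\nabla U\cdot\nabla_v$ and the symmetric operator $\Delta_v-v\cdot\nabla_v$. So $\ip{\phi}{\mathcal A_0G}=\ip\chi G$ for Schwartz $G$. By \eqref{pert} and closure,
\[
|\ip{\phi}{\mathcal L_0G}-\ip\chi G|\le\delta\|\phi\|_+\|G\|_+
\]
on the domain of $\mathcal L_0$. A cutoff in $v$ shows that $g$ lies in this domain. With $G_t=P_t^{(0)}g$, we get
\[
\frac d{dt}\ip{\phi}{G_t-g}\ge\|g\|^2+\ip{\chi}{G_t-g}-\delta\|\phi\|_+\|G_t\|_+ .
\]
Multiply by $1-t$ and integrate over $[0,1]$. The left side becomes $\int_0^1\ip\phi{G_t-g}\,dt$. By \eqref{energy} and \eqref{test}, there is $C_1\ge1$, depending on $B$ but not on $\delta$, such that
\[
\tfrac12\|g\|^2\le C_1\|g\|\Big(\int_0^1\|G_t-g\|^2dt\Big)^{1/2}+C_1\delta\|g\|^2 .
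\]
Put $\beta=(4C_1)^{-2}$. We now fix $\varepsilon$ so that $\delta\le1/(4C_1)$ and $e^{2\delta}\le1+\beta/4$. Then
\begin{equation}\label{move}
\int_0^1\|P^{(0)}_tg-g\|^2\,dt\ge\beta\Var_{\bar\pi}g .
\end{equation}
By the density in (F3), and because $P_t^{(0)}1=1$, this holds for all $g\in L^2(\bar\pi)$. By Jensen's inequality the left side is at most $\E_{\bar\pi}[(g(x_\tau)-g(x_0))^2]$. With \eqref{smooth}, this proves (ii).

\emph{Condition (iii).} Let $\bar\pi g=0$. The function $Rg$ is the average of $(g+G_t)/2$ over $v$ and $t$. By Jensen's inequality, the parallelogram law, \eqref{energy} and \eqref{move},
\[
\|Rg\|^2\le\int_0^1\Big(\tfrac12\|g\|^2+\tfrac12\|G_t\|^2-\tfrac14\|G_t-g\|^2\Big)dt\le(1-\beta/8)\|g\|^2 .
\]
Let $w_k$ be the density of $\gamma R^k$ with respect to $\bar\pi$. For centered $g$ we have $\ip{w_{k+1}-1}{g}=\ip{w_k}{Rg}$. It follows that
\[
\|w_{k+1}\|^2\le1+(1-\beta/8)\|w_k\|^2 .
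\]
By (F1), $\|w_0\|^2=\gamma(e^{\bar\Phi})\gamma(e^{-\bar\Phi})\le e^{\Lambda^2}$. So $\|w_k\|^2\le1+8/\beta$ once $k\ge8\Lambda^2/\beta$. With \eqref{smooth}, this proves (iii) and the theorem.
\end{proof}

When $\Phi$ is convex and $f$ is linear, $\|f-\pi f\|^2_{L^8(\pi)}\le C\Var_\pi f$, because the moments of a log-concave law are comparable. The integrated autocorrelation time of every linear function of the parameters is then bounded by an absolute constant. In the sense used by \citet{MYM21}, an effective draw of the parameters costs $O(c_m+S^2)$.

\section{Optimality of the cost}\label{opt}

For convex $\Phi$, the average of $n$ independent draws from $\pi$ estimates every $1$-Lipschitz function with mean square error at most $1/n$. Accordingly, we say that a random finitely supported signed measure $\hat\pi$ is \emph{worth $n$ effective draws} if
\begin{equation}\label{worth}
\E(\hat\pi f-\pi f)^2\le1/n\qquad\text{for every $1$-Lipschitz } f.
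\end{equation}
Allowing weights removes the term $c_m$ from the cost per effective draw.

\begin{theorem}\label{thm2}
Assume (A1), and assume that (A2) holds for each pair $(\Phi_\ell,\pi_\ell)$. For every $d$ and every $n\ge1$, a measure worth $n$ effective draws can be computed, starting from the prior, at expected cost at most
\[
CnS^2+C(m+\Lambda^2)\Big(S^2+\sum_\ell c_\ell\Big).
\]
\end{theorem}

\begin{proof}
Let $k$ be the last level with $c_k\le BS^2$, or $k=0$ if there is none. Let $f$ be $1$-Lipschitz, and write
\[
\pi f=\pi_kf+\sum_{\ell>k}(\pi_\ell f-\pi_{\ell-1}f).
\]
We estimate $\pi_kf$ by Theorem~\ref{thm1}, applied to the first $k$ levels with $n$ iterations after burn-in. If $k=0$ we use $n$ prior draws instead. By (F2) the mean square error is at most $C/n$, and the cost is at most $C(n+\Lambda^2)S^2$.

Fix $\ell>k$, so that $L_\ell^2\le S^2/c_\ell<1/B$. Let $(X,Y)\sim\pi_{\ell-1}\otimes\pi_\ell$, and put
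\[
F_\ell(x,y)=(f(y)-f(x))\tanh\frac{h_\ell(x)-h_\ell(y)}2 .
\]
The law of $(X,Y)$ is proportional to $e^{-h_\ell(y)}$ times a symmetric measure. The function
\[
\big(f(y)-f(x)-F_\ell(x,y)\big)e^{-h_\ell(y)}=\frac{2(f(y)-f(x))}{e^{h_\ell(x)}+e^{h_\ell(y)}}
\]
is antisymmetric. Hence $\E F_\ell(X,Y)=\pi_\ell f-\pi_{\ell-1}f$.

Next we bound $F_\ell$. The function $w=(d\pi_\ell/d\pi_{\ell-1})^{1/2}$ satisfies $|\nabla w|\le L_\ell w/2$. The Poincar\'e inequality gives $\Var_{\pi_{\ell-1}}w\le1/4$, so $\pi_{\ell-1}(w)\ge\sqrt3/2$. For $1$-Lipschitz $g$, the Cauchy--Schwarz inequality gives
\[
|\pi_\ell g-\pi_{\ell-1}g|\,\pi_{\ell-1}(w)\le\int\big(|g-\pi_\ell g|+|g-\pi_{\ell-1}g|\big)w\,d\pi_{\ell-1}\le2\sqrt B .
\]
With (F2), this shows that $g(X)-g(Y)$ has $L^{16}$ norm at most $C$. Take $g=f$ and $g=h_\ell/L_\ell$, and use $|\tanh t|\le|t|$. It follows that $F_\ell(X,Y)$ has $L^8$ norm at most $CL_\ell$.

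The measure $\pi_{\ell-1}\otimes\pi_\ell$ on $\R^{2d}$ satisfies (A2). It is the last level of the hierarchy $\Phi_{\min(j,\ell-1)}(x)+\Phi_j(y)$, $j\le\ell$, which has costs at most $2c_j$ and satisfies (A1) with constants $\sqrt2L_j$. We apply Theorem~\ref{thm1} to it and average $F_\ell$ over
\[
n_\ell=m+\lceil nL_\ell S/\sqrt{c_\ell}\,\rceil
\]
iterations after burn-in. Since $S^2\le c_\ell$, an iteration costs at most $Cc_\ell$, including the values of $h_\ell$ in $F_\ell$. The average has bias at most $CL_\ell/n_\ell$ and variance at most $CL_\ell^2/n_\ell$.

We use independent runs for different $\ell$. The sum of these averages has mean square error at most
\[
C\sum_{\ell>k}\frac{L_\ell^2}{n_\ell}+C\Big(\sum_{\ell>k}\frac{L_\ell}{n_\ell}\Big)^2
\le C\Big(1+\sum_{\ell>k}\frac1{n_\ell}\Big)\sum_{\ell>k}\frac{L_\ell^2}{n_\ell}\le\frac Cn .
\]
These runs cost at most $C\sum_\ell c_\ell(n_\ell+\Lambda^2)$, which is within the stated bound. The complete estimator is the integral of $f$ against a signed measure that does not depend on $f$. Replacing $n$ by $\lceil Cn\rceil$ gives \eqref{worth}.
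\end{proof}

We turn to lower bounds. An algorithm may now be randomized and may choose each level and each evaluation point from everything it has seen. In particular it may adapt its proposals, build surrogates of its own, and return biased or weighted output. Call a hierarchy \emph{linear} if $h_\ell(x)=g_\ell\cdot x$ with $|g_\ell|\le L_\ell$. Then every $\Phi_\ell$ is convex, and $\pi$ is Gaussian with covariance $I$ and mean $\bar x=-\sum_\ell g_\ell$.

\begin{theorem}\label{thm3}
Let $n\ge16c_m/S^2$ and $d\ge n\Lambda^2$. Suppose that an algorithm using only values of the $\Phi_\ell$ returns a vector $\hat x$ such that $\E[(e\cdot(\hat x-\bar x))^2]\le1/n$ for every linear hierarchy and every unit vector $e$. Then its expected cost is at least $nS^2/256$ on some linear hierarchy.
\end{theorem}

\begin{proof}
Group the levels by cost, putting $I_j=\{\ell:2^j\le c_\ell<2^{j+1}\}$. Below, $j$ ranges over the integers for which $I_j$ is not empty. Draw independent vectors $e_j$, uniform on the unit sphere, and set $g_\ell=L_\ell e_j$ for $\ell\in I_j$. Let $\bar c$ be the expected cost on this random hierarchy. We may assume that it is finite.

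We give the algorithm more information: an evaluation at $x$ of a level in $I_j$ reveals $e_i\cdot x$ for all $i\le j$. Let $N_j$ be the number of evaluations that reveal a value of $e_j\cdot x$. Summing a geometric series gives
\begin{equation}\label{count}
\sum_j2^j\,\E N_j\le2\bar c .
\end{equation}
At any moment, let $V_j$ be the span of the points used so far in those evaluations, and let $y_j$ be the projection of $e_j$ on $V_j$. By induction on the number of evaluations, the $e_j$ are independent given the history, and $e_j-y_j$ is uniform on a centered sphere in $V_j^\perp$. So $y_j$ is the conditional mean of $e_j$, and it evolves as a martingale.

While $\dim V_j\le d/2$, an evaluation counted by $N_j$ changes $y_j$ by a vector of conditional mean square at most $1/(d-\dim V_j)\le2/d$. The dimension exceeds $d/2$ with probability at most $2\E N_j/d$, and always $|y_j|\le1$. Hence the final projections satisfy $\E|y_j|^2\le4\E N_j/d$. For $i\ne j$, conditional independence gives $\E[y_i\cdot y_j]=\E[e_i\cdot e_j]=0$. Put $w=\sum_j2^{j/2}e_j$ and $y=\sum_j2^{j/2}y_j$. By \eqref{count},
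\[
\E|y|^2\le8\bar c/d .
\]
Summing the hypothesis over an orthonormal basis gives $\E|\hat x|^2\le2d/n+2\Lambda^2\le4d/n$. Since $\hat x$ is determined by the history, which includes the algorithm's own randomness,
\begin{equation}\label{up}
|\E[w\cdot\hat x]|=|\E[y\cdot\hat x]|\le\sqrt{32\bar c/n}.
\end{equation}

On the other hand,
\[
|\E[w\cdot\bar x]|=\sum_j2^{j/2}\sum_{\ell\in I_j}L_\ell\ge S/\sqrt2 .
\]
Apply the hypothesis for each fixed hierarchy in the direction of $w$. Since $\E|w|^2\le2c_m$,
\[
|\E[w\cdot(\hat x-\bar x)]|\le\sqrt{2c_m/n}\le S/(2\sqrt2).
\]
Therefore $|\E[w\cdot\hat x]|\ge S/(2\sqrt2)$, and \eqref{up} gives $\bar c\ge nS^2/256$.
\end{proof}

If $\hat\pi$ is worth $n$ effective draws, then $\hat x=\int x\,\hat\pi(dx)$ meets the hypothesis of Theorem~\ref{thm3}. Combining this with Theorem~\ref{thm2} for $B=1$ gives the result announced in the introduction.

\begin{corollary}\label{cor}
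Fix the numbers $L_\ell$ and $c_\ell$. Let $\mathsf C_d(n)$ be the least worst-case expected cost of producing a measure worth $n$ effective draws from function values, over all hierarchies on $\R^d$ that satisfy (A1) and have every $\Phi_\ell$ convex. There is an absolute constant $C$ such that, for all sufficiently large $n$,
\[
\frac1{256}\Big(\sum_\ell L_\ell\sqrt{c_\ell}\Big)^2\le\sup_d\frac{\mathsf C_d(n)}n\le C\Big(\sum_\ell L_\ell\sqrt{c_\ell}\Big)^2 .
\]
\end{corollary}

It remains to show that a single reversible chain cannot avoid the term $c_m$ of Theorem~\ref{thm1} in high dimension, however small $L_m$ is.

\begin{proposition}\label{prop}
Consider a transition rule that sees only the current state and the values it requests, and that is reversible for $\pi$ on every linear hierarchy. Suppose that on the hierarchy $\Phi_1=\dots=\Phi_m=0$ every coordinate has integrated autocorrelation time at most $T$. Then, on that hierarchy, a stationary transition evaluates $\Phi_m$ with probability at least
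\[
\frac1{1+T}-\frac{3+1/L_m}{\sqrt d}.
\]
\end{proposition}

\begin{proof}
Take $\Phi_1=\dots=\Phi_{m-1}=0$ and $\Phi_m(x)=g\cdot x$ with $|g|\le L_m$. The transitions that do not evaluate $\Phi_m$ form a sub-Markov kernel $P^0$ that does not depend on $g$. Put $M(dx,dy)=\gamma(dx)P^0(x,dy)$. Invariance of $e^{-g\cdot x}\gamma(dx)$ implies
\[
\int_xe^{g\cdot(y-x)}M(dx,dy)\le\gamma(dy).
\]
Taking $g=0$ shows that both marginals of $M$ are at most $\gamma$. Write $\int_x(y-x)M(dx,dy)=b(y)\gamma(dy)$. Since $t\le e^t$, letting $g$ run over a countable dense set gives $|b|\le1/L_m$ almost everywhere. Now $|y-x|^2=|x|^2-|y|^2+2y\cdot(y-x)$ and $\int\big||x|^2-d\big|\,d\gamma\le\sqrt{2d}$. Hence
\[
\int|y-x|^2\,dM\le2\sqrt{2d}+2\sqrt d/L_m .
\]
Let $(X,Y)$ be a stationary transition for $g=0$, and let $A$ be the event that it evaluates $\Phi_m$. Then
\[
\E[|Y-X|^2;A]\le2\E[|X|^2+|Y|^2;A]\le4d\,\Prob(A)+4\sqrt{2d}.
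\]
By the spectral theorem and Jensen's inequality, a coordinate with lag-one autocorrelation $\rho$ has $(1+\rho)/(1-\rho)\le T$. So $\E|Y-X|^2\ge4d/(1+T)$. Comparing the three bounds proves the claim.
\end{proof}

\section{Applications of the cost formula}\label{app}

The comparisons below concern worst-case, dimension-free costs per effective draw, for convex levels that satisfy (A1).

\subsection{The largest gain from one approximation}

Let $m=2$ and $L_2\le L_1$. An algorithm that uses only the true likelihood faces the one-level problem with constant $L_1+L_2$, whose optimal cost is of order $c_2L_1^2$. With the approximation, the optimal cost is of order $c_1L_1^2+c_2L_2^2$. The gain is therefore of order
\[
\min\Big(\frac{c_2}{c_1},\ \frac{L_1^2}{L_2^2}\Big).
\]
An approximation that is $r$ times cheaper can thus deliver a gain of order $r$, provided that its relative error $L_2/L_1$ is $O(r^{-1/2})$. Further accuracy improves the gain by at most a constant factor. The unweighted chain $Q$ already attains the gain when $L_2\ge1$ or $L_1^2\ge r$.

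\subsection{Calibration with a sequence of grids}

Suppose that each level halves the mesh of a numerical solver, with $c_\ell=2^{b\ell}$ and $L_\ell=A2^{-a\ell}$ for some $a,b>0$. Up to constants depending on $a$ and $b$,
\[
S^2\asymp
\begin{cases}
A^2,& b<2a,\\
A^2m^2,& b=2a,\\
A^22^{(b-2a)m},& b>2a.
\end{cases}
\]
The finest grid alone gives a cost of order $A^22^{bm}$. When $b<2a$, an effective draw from the finest posterior costs, in the long run, only a constant times as much as one from the coarsest. The exponents $a=b=1$ of a first-order scheme for an ordinary differential equation fall in this case.

\subsection{Logistic regression for tall data}

The proof of Theorem~\ref{thm1} uses only the decomposition $\Phi=\sum_\ell h_\ell$. If each $h_\ell$ can be evaluated on its own at cost $c_\ell$, the theorem holds with $\sum_\ell c_\ell$ in place of $c_m$. Consider logistic regression with $N$ observations and covariate vectors $a_i$, in coordinates where the prior is standard. Each observation contributes a convex $|a_i|$-Lipschitz term. An effective draw then needs
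\[
O\Big(N+\Big(\sum_{i=1}^N|a_i|\Big)^2\Big)
\]
single-observation evaluations. The second term is the bound of \citet{GLL22} without its logarithmic factors, and the first term pays for exactness.

\section{Discussion and conclusion}\label{disc}

For a Gaussian prior and log-concave likelihoods with Lipschitz increments, the dimension-free cost of an effective draw from function values is of order $(\sum_\ell L_\ell\sqrt{c_\ell})^2$. Two stages suffice for the underlying chain, whatever the number of levels: all levels help to construct the proposal, and only one test is made. As with ordinary delayed acceptance, incorrect error bounds can harm efficiency but do not change the invariant distribution.

The results have definite limits. The efficiency bounds need global Lipschitz constants and (A2), which we have not verified for the predator-prey model of \citet{MYM21}. Our constants are large, and we report no numerical experiments. The differences in \eqref{psi} are taken over short distances, so a solver with non-Lipschitz numerical noise would need a separate analysis. We prove the error bound \eqref{mse}, not a spectral gap, and we do not claim that the start-up cost is optimal. Finally, the lower bounds concern high dimension and function values only. In low dimension, or with gradients, lower costs may be possible.

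\end{document}
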